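# A Short Proof of Post-Selection Validity for PSI-SINDy

Claude

*Autonomous unpublished manuscript*

**Abstract.** PSI-SINDy, due to Islam, Nishino, Shiraishi and Takeuchi, attaches tests and confidence intervals to the terms of a differential equation selected from one noisy trajectory. Its main theorem states that these are asymptotically valid, given the selected model, for the coefficients of the best linear approximation. The original proof differentiates a nuisance projector, applies the delta method, and then repeats the limit theory conditionally for a bootstrap. We give a shorter proof based on two observations. First, the linearization of the estimator comes from an exact algebraic identity. Second, each bootstrap draw can be coupled to an independent copy of the observed design error, so the bootstrap needs no central limit theorem of its own. The proof is self-contained and yields the full theorem under slightly weaker smoothness and bandwidth conditions.

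**Keywords:** Sparse identification of nonlinear dynamics; post-selection inference; data thinning; parametric bootstrap; coupling.

## 1 Introduction

Sparse identification of nonlinear dynamics (SINDy) fits a differential equation by choosing a few terms from a library (Brunton et al., 2016). Inference for the chosen coefficients is delicate because one noisy trajectory supplies the model, the response and the design.

PSI-SINDy (Islam et al., 2026) separates these roles by thinning the trajectory into four independent views. It estimates a coefficient of the noise-free best linear approximation (BLA) by an instrumental-variable (IV) ratio. The estimation error is the sum of a Gaussian response error and a *gap* caused by noise in the design and instrument. The scale of the gap is estimated by a bootstrap interquartile range. The main result of that paper, its Theorem 3, says that the studentized error is asymptotically standard normal given the selected model.

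We give a simpler proof of this theorem. The key idea is to treat the observed gap and the bootstrap gaps as one function of a trajectory and a Gaussian noise vector. An exact identity reduces this function to a linear form in the design errors. A second-moment calculation then shows that, with the noise held fixed, the estimated trajectory can be exchanged for the true one. After the exchange, the bootstrap sample is an ordinary independent sample.

**Contributions.**

- We derive the IV–BLA linearization from two orthogonality relations, without derivatives or a Taylor remainder.
- We prove consistency of the bootstrap scale by coupling, without a conditional central limit theorem, a covariance formula, or a sup-norm bound on the smoother.
- We recover the full theorem, including misspecified models, discarded draws and zero gap variance. The trajectory need only be continuous, and the bandwidth condition loses its logarithm.

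**Related Work.** Weak-form SINDy is developed by Schaeffer and McCalla (2017) and Messenger and Bortz (2021). The independent views come from data thinning (Neufeld et al., 2024), and the unbiased polynomial features from Stefanski (1989). The procedure, the three theorems below and the limiting linear form are due to Islam et al. (2026). Theirs is the only earlier proof we know of.

Exact identities are a classical tool in least-squares perturbation theory (Wedin, 1973). Kuchibhotla et al. (2018) use the normal equations to linearize regression estimators around moving targets. Our identity is an IV formula of this kind. Its first step appears in Appendix B.4 of Islam et al., who then proceed by differentiation.

Mean-square coupling proofs for the bootstrap go back to Bickel and Freedman (1981) and Freedman (1981). Freedman (1984) treats the bootstrap for two-stage least squares. Bücher and Kojadinovic (2019) describe bootstrap consistency unconditionally, through asymptotically independent replicates. We borrow these ideas but invoke none of these results.

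## 2 Problem Setup

### 2.1 Weak-form SINDy and model selection

We observe $\boldsymbol x\sim\mathcal N(\boldsymbol x^\star,\sigma_X^2I_M)$ with $\sigma_X>0$ known. Here $x^\star_m=x^\star(t_m)$ samples a deterministic scalar trajectory on a uniform grid $t_1<\dots<t_M$ spanning a fixed interval. A selection rule returns a subset $\widehat{\mathcal S}$ of the labels $\ell=1,\dots,P$ of the library functions $u^{\ell-1}$.

Fix a support $\mathcal S$ and a label $j\in\mathcal S$. Put $N=\mathcal S\setminus\{j\}$ and $\theta(u)=(u^{\ell-1})_{\ell\in\mathcal S}$. All designs have columns indexed by $\mathcal S$, and the subscripts $j$ and $N$ extract columns. Terms involving an empty $N$ are zero. We write $W^+$ for the pseudoinverse, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\Phi$ for the standard normal distribution function.

Let $\psi=(\psi_1,\dots,\psi_K)^\top$ be the weak weights, and let $s_2$ be the noise level of the testing view in Section 3.1. The whitened weak response and design of a trajectory $\boldsymbol u\in\mathbb R^M$ are

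$$
Y(\boldsymbol u)=-\frac{\Lambda_M}{\sqrt M}\sum_m\psi'(t_m)u_m,\qquad
X(\boldsymbol u)=\frac{\Lambda_M}{\sqrt M}\sum_m\psi(t_m)\theta(u_m)^\top,
\tag{1}
$$

where $\Lambda_M=\{s_2^2M^{-1}\sum_m\psi'(t_m)\psi'(t_m)^\top\}^{-1/2}$. The whitening matrix of Islam et al. is $Q=\Lambda_M/(\sqrt M\Delta t)$, with $\Delta t$ the grid spacing. Thus $Y(\boldsymbol x^\star)$ and $X(\boldsymbol x^\star)$ are their $\bar{\boldsymbol y}^\star$ and $\bar W^\star_{\mathcal S}$.

### 2.2 Inferential targets

**Definition 1 (BLA coefficient).** The target is coordinate $j$ of $\xi^\star=X(\boldsymbol x^\star)^+Y(\boldsymbol x^\star)$. It depends on $M$, and the residual of this fit may be nonzero.

**Definition 2 (IV ratio).** For a response $y$, a design $W$ and an instrument $Z$, set

$$
\pi=W_N^+Z_j,\qquad z=Z_j-W_N\pi,\qquad d=z^\top W_j,\qquad c(y,W,Z)=z^\top y/d .
$$

In limit statements, quantities that are undefined on an event of vanishing probability, such as $\{d=0\}$, are set to zero there.

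## 3 Validity of PSI-SINDy

This section states the procedure and the results. The proofs are in Appendix A.

### 3.1 Four-view Gaussian data thinning

Fix $a_1,\dots,a_4>0$ with sum one. Draw $g_i\sim\mathcal N(0,a_i\sigma_X^2I_M)$ independently of each other and of $\boldsymbol x$, and set $V_i=\boldsymbol x+g_i/a_i-\sum_lg_l$. These views are jointly Gaussian, and

$$
\operatorname{Cov}(V_i,V_l)=(1+\mathbf 1_{\{i=l\}}/a_i-1-1+1)\,\sigma_X^2I_M .
$$

Hence $V_i=\boldsymbol x^\star+s_iG_i$, where $s_i^2=\sigma_X^2/a_i$ and $G_1,\dots,G_4$ are independent standard Gaussian vectors. In particular, $Y(V_2)=Y(\boldsymbol x^\star)+\varepsilon$, where $\varepsilon\sim\mathcal N(0,I_K)$ depends only on $G_2$.

Selection uses only $V_1$ and independent randomization, which together generate a sigma-field $\mathcal A$.

The corrected version of the monomial $w^\ell$ at noise level $s$ is $\partial_\lambda^\ell\exp(\lambda w-s^2\lambda^2/2)|_{\lambda=0}$. Let $\theta_s$ be the corrected version of $\theta$. For $\zeta\sim\mathcal N(0,1)$, differentiating $\mathbb E\exp\{\lambda(u+s\zeta)-s^2\lambda^2/2\}=e^{\lambda u}$ at $\lambda=0$ shows that the polynomial

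$$
f_i(u,\zeta)=\theta_{s_i}(u+s_i\zeta)-\theta(u)\quad\text{satisfies}\quad\mathbb Ef_i(u,\zeta)=0\ \text{ for every }u.
\tag{2}
$$

For a noise pair $G=(G_3,G_4)$, the corrected weak design built from $\boldsymbol u+s_iG_i$ is $X(\boldsymbol u)+E_i(\boldsymbol u,G)$, where

$$
E_i(\boldsymbol u,G)=\frac{\Lambda_M}{\sqrt M}\sum_m\psi(t_m)f_i(u_m,G_{im})^\top,\qquad i=3,4 .
\tag{3}
$$

Write $E=(E_3,E_4)$. The observed design $\widetilde W$ and instrument $\widetilde Z$ are these corrected designs at $\boldsymbol u=\boldsymbol x^\star$, for $i=3$ and $i=4$ respectively.

### 3.2 Exact conditional inference for the realized IV coefficient

The realized IV coefficient, its estimator and the response scale are

$$
c^\star=c(Y(\boldsymbol x^\star),\widetilde W,\widetilde Z),\qquad
\widehat c=c(Y(V_2),\widetilde W,\widetilde Z)=c^\star+z^\top\varepsilon/d,\qquad e=\|z\|/|d| .
\tag{4}
$$

**Theorem 1 (Exact conditional IV inference).** *Given $\mathcal A$, $\widetilde W$ and $\widetilde Z$, on $\{d\ne0\}$, the ratio $(\widehat c-c^\star)/e$ is standard normal.*

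As Islam et al. observe, the ratio is the inner product of $\varepsilon$ with a unit vector fixed by the conditioning. We will not need this theorem.

### 3.3 Relating the IV and BLA coefficients

**Assumption 1 (Dense grid).** As $M\to\infty$, the interval, $x^\star$, $\psi$, $\sigma_X$ and the $a_i$ are fixed. The trajectory $x^\star$ is continuous and $\psi$ is continuously differentiable. The matrix $\int\psi'\psi'^\top dt$ is positive definite, and $\int\psi\,\theta(x^\star)^\top dt$ has full column rank.

**Lemma 1 (Weak-design limit).** *Under Assumption 1 there are a matrix $A$ of full column rank, a vector $b$ and a centered Gaussian pair $\mathcal E$ such that*

$$
X(\boldsymbol x^\star)/\sqrt M\to A,\qquad Y(\boldsymbol x^\star)/\sqrt M\to b,\qquad E(\boldsymbol x^\star,G)\Rightarrow\mathcal E .
\tag{5}
$$

Put $\beta=A^+b$, $r=b-A\beta$, $\pi_0=A_N^+A_j$, $v=A_j-A_N\pi_0$ and $q=v^\top A_j=\|v\|^2>0$. Define

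$$
L(E)=\frac{r^\top(E_{4,j}-E_{3,N}\pi_0)-v^\top E_3\beta}{q},\qquad \tau=\{\operatorname{Var}L(\mathcal E)\}^{1/2}.
$$

Islam et al. obtain $L$ as a derivative. Our first observation is that the same expression, with finite-sample coefficients, equals the gap exactly.

**Lemma 2 (Exact gap identity).** *For any vector $y$ and matrices $X,E_3,E_4$, let $W=X+E_3$, $Z=X+E_4$, $\xi=X^+y$ and $\rho=y-X\xi$. If $d\neq0$, then*

$$
c(y,W,Z)-\xi_j=\frac{\rho^\top(E_{4,j}-E_{3,N}\pi)-z^\top E_3\xi}{d}.
\tag{6}
$$

*Suppose these objects are random, with $X/\sqrt M\to_pA$, $y/\sqrt M\to_pb$ and $E=O_p(1)$. Then $z/\sqrt M\to_pv$, $d/M\to_pq$, and*

$$
\sqrt M\{c(y,W,Z)-\xi_j\}=L(E)+o_p(1).
\tag{7}
$$

**Theorem 2 (IV–BLA bridge).** *If (5) holds with $A$ of full column rank and $\mathcal E$ centered Gaussian, then*

$$
\sqrt M(c^\star-\xi_j^\star)\Rightarrow\mathcal N(0,\tau^2),\qquad Me^2\to_p1/q,\qquad\mathbb P(d=0)\to0 .
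$$

*The same limits hold given $\widehat{\mathcal S}=\mathcal S$ if this event has positive probability along the sequence.*

### 3.4 Asymptotic inference for the selected BLA

The pilot $\widehat{\boldsymbol x}$ smooths $\overline V=(a_2V_2+a_3V_3+a_4V_4)/(1-a_1)$. Its entry $\widehat x_m$ is the value at $t_m$ of the least-squares cubic fitted to $\overline V$ on a deterministic window of indices $J_m$.

Take fresh, independent standard Gaussian pairs $G^{(1)},\dots,G^{(B)}$. The bootstrap draws are

$$
c^{(k)}=c\bigl(Y(\widehat{\boldsymbol x}),\ X(\widehat{\boldsymbol x})+E_3(\widehat{\boldsymbol x},G^{(k)}),\ X(\widehat{\boldsymbol x})+E_4(\widehat{\boldsymbol x},G^{(k)})\bigr).
$$

A filter retains $n\le B$ of them. Their empirical $p$-quantile is interpolated linearly at position $1+(n-1)p$ of the sorted sample. Let $\widehat t$ be their interquartile range divided by $2\Phi^{-1}(3/4)$, and set

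$$
\widehat s=(e^2+\widehat t^{\,2})^{1/2},\qquad I^{\rm BLA}(\alpha)=\widehat c\pm\Phi^{-1}(1-\alpha/2)\,\widehat s,\qquad p^{\rm BLA}(c_0)=2\Phi(-|\widehat c-c_0|/\widehat s).
$$

The procedure instead reports $\mathbb R$ and the $p$-value $1$ if $d=0$, if $n$ is below a fixed minimum, or if an observed or pilot numerical check fails. For the fixed support, the filter and the checks use only $V_2,V_3,V_4$ and the bootstrap noise.

**Assumption 2 (Pilot and bootstrap).**

(a) There are bandwidths $h\to0$ and a constant $C$ such that $|t_l-t_m|\le Ch$ for $l\in J_m$, $\min_m|J_m|\to\infty$, and $\|\Gamma_m^{-1}\|\le C$. Here $\Gamma_m=|J_m|^{-1}\sum_{l\in J_m}\phi_{ml}\phi_{ml}^\top$, and $\phi_{ml}=(1,w,w^2,w^3)^\top$ at $w=(t_l-t_m)/h$.

(b) We have $B\to\infty$ and $\mathbb E(n/B)\to1$, and the numerical checks pass with probability tending to one.

Our second observation is that a bootstrap draw hardly changes when its noise is added to the true trajectory instead of the pilot.

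**Lemma 3 (Coupling).** *Under Assumptions 1 and 2(a),*

$$
X(\widehat{\boldsymbol x})/\sqrt M\to_pA,\qquad Y(\widehat{\boldsymbol x})/\sqrt M\to_pb,\qquad E(\widehat{\boldsymbol x},G^{(1)})-E(\boldsymbol x^\star,G^{(1)})\to_p0 .
$$

**Theorem 3 (Asymptotically valid selected-BLA inference).** *Let Assumptions 1 and 2 hold, and let $\mathbb P(\widehat{\mathcal S}=\mathcal S)>0$ along the sequence. Given $\widehat{\mathcal S}=\mathcal S$,*

$$
\sqrt M\,\widehat t\to_p\tau\qquad\text{and}\qquad\frac{\widehat c-\xi_j^\star}{\widehat s}\Rightarrow\mathcal N(0,1).
$$

*Hence $\mathbb P\{\xi_j^\star\in I^{\rm BLA}(\alpha)\mid\widehat{\mathcal S}=\mathcal S\}\to1-\alpha$ for each $0<\alpha<1$, and the conditional law of $p^{\rm BLA}(\xi_j^\star)$ converges to the uniform law on $(0,1)$.*

This contains Theorem 3 of Islam et al., because their hypotheses imply ours:

- Their rank condition and the conditions of their Proposition B.1 give Assumption 1.
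- Their Assumption B.1 gives Assumption 2(a). They require $x^\star\in C^4$ and $Mh/\log M\to\infty$. For their windows, continuity and $Mh\to\infty$ suffice here.
- The conditions of their Proposition B.2 and their hypothesis on the checks give Assumption 2(b). Indeed, their conditional acceptance probability tends to one and has expectation $\mathbb E(n/B)$.

## 4 Comparison with the Original Proof

The table lists the steps in Appendix B of Islam et al. that are no longer needed.

| Original step | Replacement |
|---|---|
| Derivatives of the projector, the residualized instrument and the ratio (B.4) | Identity (6) |
| Taylor expansions at a moving baseline and at the pilot baseline (B.4, B.5) | Convergence of the coefficients in (6) |
| Hermite expansion and covariance formula for corrected features (B.1) | The zero mean in (2) |
| Sup-norm pilot rate from Gaussian tails and a union bound (B.5) | Pointwise bias and variance |
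| Bootstrap covariance limits, conditional central limit theorem and subsequence argument (B.5) | One second-moment identity, (A.2) |
| Conditional characteristic function of the total error (B.6) | A sum of two independent terms |

Three steps are common to both proofs: Lyapunov's theorem for the observed design error, a count of the draws on either side of a quartile, and Slutsky's lemma.

## 5 Conclusion

The asymptotic validity of PSI-SINDy follows from an algebraic identity, a mean-square coupling and one application of the central limit theorem. The smoother enters only through the vanishing moments of its pointwise errors. Like the original theorem, the result is asymptotic and assumes independent Gaussian noise of known variance.

### AI Use Statement

An AI model produced the text and proofs of this paper.

## Appendix A. Proofs

For fixed $\mathcal S$, every statistic and failure event in Theorems 2 and 3 is a function of $V_2,V_3,V_4$ and the bootstrap noise. These are independent of $\mathcal A$, so conditioning on $\widehat{\mathcal S}=\mathcal S$ leaves their joint law unchanged. We therefore argue unconditionally.

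### A.1 Weak-design limit

We use the following form of Lyapunov's theorem, a special case of van der Vaart (1998, Proposition 2.27). For each $M$, let $F_{M1},\dots,F_{MM}$ be independent centered vectors of fixed dimension with uniformly bounded third absolute moments. If $M^{-1}\sum_m\operatorname{Cov}F_{Mm}\to\Omega$, possibly singular, then $M^{-1/2}\sum_mF_{Mm}\Rightarrow\mathcal N(0,\Omega)$.

*Proof of Lemma 1.* Riemann sums show that $\Lambda_M$ has an invertible limit and give the first two limits in (5). The matrix $A$ is an invertible matrix times $\int\psi\,\theta(x^\star)^\top dt$, so it has full column rank.

Apart from the factor $\Lambda_M$, the pair $E(\boldsymbol x^\star,G)$ has the form $M^{-1/2}\sum_mF(t_m,G_{3m},G_{4m})$. Here $F(t,\cdot,\cdot)$ is a polynomial with coefficients continuous in $t$, and the summands are centered by (2). Their third moments are therefore bounded, and their average covariance is a Riemann sum of a continuous function. Lyapunov's theorem applies. ∎

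### A.2 Gap identity and bridge proof

*Proof of Lemma 2.* Since $z$ is orthogonal to the columns of $W_N$, we have $z^\top W\xi=d\,\xi_j$. Thus

$$
d\,\{c(y,W,Z)-\xi_j\}=z^\top(y-W\xi)=z^\top\rho-z^\top E_3\xi .
$$

Since $\rho$ is orthogonal to the columns of $X$,

$$
\rho^\top z=\rho^\top(Z_j-W_N\pi)=\rho^\top(E_{4,j}-E_{3,N}\pi).
$$

This proves (6).

In the random case, $W/\sqrt M$ and $Z/\sqrt M$ tend to $A$ in probability. The pseudoinverse is continuous at the full-column-rank matrices $A$ and $A_N$, so

$$
(\xi,\ \pi,\ \rho/\sqrt M,\ z/\sqrt M,\ d/M)\to_p(\beta,\ \pi_0,\ r,\ v,\ q).
$$

Multiplying (6) by $\sqrt M$ and using $E=O_p(1)$ gives (7). ∎

*Proof of Theorem 2.* Apply Lemma 2 to $X(\boldsymbol x^\star)$, $Y(\boldsymbol x^\star)$ and $E(\boldsymbol x^\star,G)$. By (5) and the linearity of $L$,

$$
L_0:=L(E(\boldsymbol x^\star,G))\Rightarrow\mathcal N(0,\tau^2).
$$

Moreover, $d/M\to_pq>0$ and $Me^2\to_p\|v\|^2/q^2=1/q$. ∎

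### A.3 Coupling the pilot to the true trajectory

*Proof of Lemma 3.* We have $\widehat x_m=\sum_{l\in J_m}\omega_{ml}\overline V_l$ with $\omega_{ml}=|J_m|^{-1}(1,0,0,0)\Gamma_m^{-1}\phi_{ml}$. These weights are $O(1/|J_m|)$ uniformly, and they sum to one because the fit reproduces constants. Hence $\delta_m=\widehat x_m-x_m^\star$ is Gaussian with mean $\sum_l\omega_{ml}(x_l^\star-x_m^\star)$ and variance $O(1/|J_m|)$. Both tend to zero uniformly in $m$, the mean by uniform continuity of $x^\star$. So does every absolute moment of $\delta_m$ of positive order.

For a polynomial $f$, each monomial of $f(x+\delta,\zeta)-f(x,\zeta)$ contains a positive power of $\delta$. Since $x^\star$ is bounded, it follows that

$$
\max_m\mathbb E\,\|f(\widehat x_m,\zeta)-f(x_m^\star,\zeta)\|^2\to0
\tag{A.1}
$$

for $\zeta\sim\mathcal N(0,1)$ independent of $\widehat{\boldsymbol x}$.

By (1), $X(\boldsymbol u)/\sqrt M$ and $Y(\boldsymbol u)/\sqrt M$ are averages over $m$ of fixed polynomials in $u_m$ with bounded weights. The first two claims thus follow from (A.1) and (5).

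For the third claim, subtract the two sums (3). Given $\widehat{\boldsymbol x}$, the resulting summands are independent, and they are centered by (2). The cross terms vanish, which leaves

$$
\mathbb E\,\|E_i(\widehat{\boldsymbol x},G^{(1)})-E_i(\boldsymbol x^\star,G^{(1)})\|^2
=\frac1M\sum_m\|\Lambda_M\psi(t_m)\|^2\,\mathbb E\,\|f_i(\widehat x_m,\zeta)-f_i(x_m^\star,\zeta)\|^2 .
\tag{A.2}
$$

This tends to zero by (A.1). ∎

### A.4 Selected-BLA coverage

*Proof of Theorem 3.*

**The estimation error.** By (4) and Lemma 2,

$$
\sqrt M(\widehat c-\xi_j^\star)=v^\top\varepsilon/q+L_0+o_p(1)\Rightarrow\mathcal N(0,\,1/q+\tau^2),
\tag{A.3}
$$

because $v^\top\varepsilon/q\sim\mathcal N(0,1/q)$ is independent of $L_0$.

**The bootstrap draws.** Let $\widehat\xi=X(\widehat{\boldsymbol x})^+Y(\widehat{\boldsymbol x})$, and put

$$
T_k=\sqrt M(c^{(k)}-\widehat\xi_j),\qquad L_k=L(E(\boldsymbol x^\star,G^{(k)})).
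$$

The $L_k$ are independent copies of $L_0$. By Lemmas 1 and 3, the hypotheses of (7) hold at the pilot, and

$$
T_1=L(E(\widehat{\boldsymbol x},G^{(1)}))+o_p(1)=L_1+o_p(1).
$$

The law of $T_k-L_k$ does not depend on $k$.

**The quartiles.** Fix $p\in(0,1)$ and $\eta>0$, and let $a=\tau\Phi^{-1}(p)$. Call draw $k$ bad if it is discarded or if $|T_k-L_k|>\eta$. The expected fraction of bad draws is at most

$$
1-\mathbb E(n/B)+\mathbb P(|T_1-L_1|>\eta)\to0,
$$

so this fraction is $o_p(1)$.

For every $\tau\ge0$, including $\tau=0$, the law $\mathcal N(0,\tau^2)$ has no atom at $a+\eta$ and has mass greater than $p$ below it. The fraction of indices $k\le B$ with $L_k<a+\eta$ has variance at most $1/(4B)$, so it converges in probability to that mass. Removing the bad draws shows that, with probability tending to one, more than $pB+1$ retained draws satisfy $T_k<a+2\eta$.

Since $pB+1\ge1+(n-1)p$, the empirical $p$-quantile of the retained $T_k$ is then below $a+2\eta$. The same argument for $-T_k$, $-L_k$ and $1-p$ places it above $a-2\eta$. The quantile therefore converges in probability to $\tau\Phi^{-1}(p)$. The common shift $\widehat\xi_j$ cancels in the interquartile range, so $\sqrt M\,\widehat t\to_p\tau$.

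**Studentization.** With Theorem 2, this gives $M\widehat s^{\,2}\to_p1/q+\tau^2>0$. By (A.3) and Slutsky's lemma, $(\widehat c-\xi_j^\star)/\widehat s\Rightarrow\mathcal N(0,1)$. The fallback report has vanishing probability, by Assumption 2(b) and $\mathbb P(d=0)\to0$. The coverage and $p$-value statements follow from the continuity of $\Phi$. ∎
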